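# Combinatorial Dimension and the Genus of Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the generalized VC dimension of a symmetric convex set K ⊂ ℝⁿ with its topological dimension at a given scale, measured by the Krasnoselskii genus. If v = VC(K,t), then O(v log²(2n/v)) odd continuous equations cut K down to a set of ℓ∞-diameter less than t. In L_p, O(p²v) equations suffice for diameter 2t. Neither bound depends on the size of K. Both squares are optimal when the scale of the VC dimension is smaller than the diameter by a factor less than 2. For any larger fixed factor, a single logarithm is still not enough. The upper bounds come from Morse theory applied to a random average. We also obtain estimates in terms of the fat-shattering dimension, and show that every D-dimensional central section of the n-cube has a coordinate projection equal to a cube of dimension at least cD/log²(2n/D).

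## 1 Introduction

For a convex set K ⊂ ℝⁿ, let VC(K,t) be the largest cardinality of a set σ ⊂ {1,…,n} for which the coordinate projection P_σK contains a translate of [0,t]^σ. Mendelson and Vershynin [8] proved that this parameter controls the entropy. If K ⊂ B∞ⁿ is a convex body, 0 < t < 1 and v = VC(K,ct), then

$$\log N(K,n^{1/p}B_p^n,t)\le Cp^2v\log^2(2/t),\tag{1}$$

$$\log N(K,B_\infty^n,t)\le Cv\log^2(n/tv).\tag{2}$$

The exponents were improved later. For p = 2, one logarithm suffices in (1) by [9]. The exponent in (2) can be lowered to 1+ρ if v is computed at scale cρt [13]. For recent results at the optimal scale, see [2].

These estimates compare a dimension with a number of bits, so some extra factors are unavoidable: a segment already has entropy log(1/t). We ask what happens when the left-hand sides are replaced by a dimension as well. *Does VC(K,t) control the topological dimension of K at scale t, and which of the factors in (1) and (2) survive?*

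We measure dimension through the Borsuk–Ulam theorem. The *genus* γ(X) of a compact set X = −X is the least k for which there is an odd continuous map from X to ℝᵏ∖{0}, with γ(∅) = 0. If K is compact, convex and symmetric, and ‖·‖ is a seminorm, put

$$\gamma(K,\|\cdot\|,t)=\gamma\{x\in K:\ \|x\|\ge t/2\}.$$

This is the least number of odd continuous equations whose solutions in K form a set of diameter less than t. It is at least k whenever K contains a continuous image of S^{k−1} in which antipodal points are t-separated. Such spheres are the continuous counterpart of separated sets, and the usual source of lower bounds in nonlinear approximation [5].

Our first result says that the dependence on t in (1) and (2) disappears, together with the assumption K ⊂ B∞ⁿ.

**Theorem 1.** *There is an absolute constant C with the following property. Let K ⊂ ℝⁿ be compact, convex and symmetric, let t > 0, and assume that v = VC(K,t) ≥ 1. For every probability measure μ on {1,…,n}, every 1 ≤ p < ∞ and every 0 < δ ≤ 1,*

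$$\gamma\big(K,L_p(\mu),(1+\delta)t\big)\le Cp^2v\log^2(2/\delta),\tag{3}$$

*and*

$$v\le\gamma(K,\ell_\infty^n,t)\le Cv\log^2(2n/v).\tag{4}$$

*Moreover, there is a μ for which γ(K,L_p(μ),t/2) ≥ v/2 for all p.*

Thus, for fixed p, the VC dimension and the largest L_p-genus agree up to constant factors in value and in scale. In (4) there is no loss of scale at all. The two remaining factors, p² and log²(2n/v), are really present.

**Theorem 2.** *For every λ ≥ 1 there are c_λ > 0, an integer v_λ and an exponent α_λ > 1, with v₁ = 1 and α_λ = 2 for λ < 2, for which the following holds.*

*(a) For all n ≥ v ≥ v_λ there is a compact symmetric convex set K ⊂ B∞ⁿ with*

$$\mathrm{VC}(K,2/\lambda)\le v\quad\text{and}\quad\gamma(K,\ell_\infty^n,2)\ge c_\lambda v\log^{\alpha_\lambda}(2n/v).$$

*(b) If 1 < λ < 2, then for all 1 ≤ p < ∞ and v ≥ v_λ there are n, t and a compact symmetric convex set K ⊂ B∞ⁿ such that, for the uniform measure μ,*

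$$\mathrm{VC}(K,t/\lambda)\le v\quad\text{and}\quad\gamma(K,L_p(\mu),t)\ge c_\lambda p^2v.$$

In particular, the upper bound in (4) is optimal, up to an absolute constant, for every v and n. For λ ≥ 2 we do not determine the correct exponent. We show only that it is larger than 1 and at most 2.

Spheres in concept classes were studied by Chornomaz, Moran and Waknine [4]. The closest earlier work is that of Frick, Hosseini, Myzelev, Narnapalli and Vasileuski [6], which we quote from memory and on which none of our proofs depends. They prove a topological Figiel–Lindenstrauss–Milman inequality, and deduce that a triangulation of ℝPᵈ has at least exp(c√d) vertices. They also bound the index of the sign complex of a class of VC dimension v on n points by O(v log²n) for total classes and by O(v log³n) for partial classes. The partial case is the one relevant to real-valued functions.

The idea of bounding Morse indices by a trace estimate on a Hessian comes from [6]. What is new here is the function to which it is applied. It is an average over random samples of size O(v), and the Efron–Stein inequality controls its Hessian without any entropy estimate. This removes the third logarithm and gives a bound that does not depend on n.

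For v = λ = 1, the polytopes of Adiprasito, Avvakumov and Karasev [1] give Theorem 2(a) up to powers of log log n. Our examples use a set system modelled on Pabbaraju's unambiguous DNFs [11].

Section 2 contains the dimension-free estimate for general symmetric sets, from which we derive (4). In Section 3 we prove (3), and in Section 4 we treat function classes. Theorem 2 is proved in Section 5. Section 6 gives an application to sections of the cube. The letters C and c stand for positive absolute constants, not necessarily the same at each occurrence.

## 2 The genus of sets with many large coordinates

Convexity plays no part in the main estimate, so we work with the following parameter.

**Definition 1.** Let X ⊂ ℝⁿ be compact and symmetric, and let s > 0. We denote by v(X,s) the largest cardinality of a set σ such that for every ε ∈ {−1,1}^σ some x ∈ X satisfies ε_i x_i ≥ s for all i ∈ σ.

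By compactness, v(X,s′) = v(X,s) when s′ < s is close enough to s. If X is also convex, the separation theorem gives v(X,s) = VC(X,2s).

We use two standard facts about the genus. First, by the Borsuk–Ulam theorem, γ(X) ≥ k if there is an odd continuous map S^{k−1} → X. Second, an odd continuous map from X to ℝᵏ has an odd continuous extension to ℝⁿ, namely the odd part of a Tietze extension.

**Theorem 3.** *Let X ⊂ ℝⁿ be compact and symmetric, let μ be a probability measure on {1,…,n}, and let 0 < ε ≤ 1. If μ{i : |x_i| ≥ 1} ≥ ε for every x ∈ X, then*

$$\gamma(X)\le 6400\,v(X,1)\log^2(2/\varepsilon).$$

This is the topological counterpart of Theorem 4 in [8], which concerns points separated on εn coordinates. The topology we need is contained in the next lemma.

**Lemma 1.** *Let Δ be an open simplex with an affine involution τ. Let E: Δ → ℝ be a smooth τ-invariant function that tends to −∞ at the boundary. Assume that E ≤ b at the fixed points of τ, and that the Hessian of E has at most k nonnegative eigenvalues at every point. Then for every b′ > b there is a continuous map F: {E ≥ b′} → Sᵏ with F∘τ = −F.*

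**Proof.** The involution is free on {E > b}. Hence M = {E > b}/τ is a smooth manifold with affine charts, and E descends to M. Put η = (b′−b)/4.

The condition on the Hessian is open, and Morse functions are dense in the strong C² topology ([7], Chapter 6). So there is a Morse function E′ on M that satisfies the same condition and has |E′−E| < η. Choose a regular value β ∈ (b+2η, b+3η) of E′. The set M′ = {E′ ≥ β} contains {E ≥ b′}/τ. It is compact, being a closed subset of {E ≥ b+η}/τ.

Every critical point of −E′ has index at most k. Therefore M′ is homotopy equivalent to a finite CW complex Z of dimension at most k ([10], §3). By the homotopy invariance of coverings, the double cover of M′ is the pullback of a double cover Z̃ of Z, and so it maps equivariantly to Z̃. Since Sᵏ is (k−1)-connected, an equivariant map Z̃ → Sᵏ can be built one pair of cells at a time. ∎

**Proof of Theorem 3.** We may assume that X is nonempty, so that v = v(X,1) ≥ 1. Fix 0 < θ < 1 with v(X,θ) = v, and set m = 32v and L = log(2/ε).

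Let Ω = supp(μ) × {−1,1}, and let π(i,s) = μ_i/2. Let Δ be the open simplex of strictly positive probability measures on Ω, and let τ be the involution induced by (i,s) ↦ (i,−s).

Call a subset of Ω *consistent* if some x ∈ X satisfies sx_i ≥ θ for all its elements (i,s). For ω₁,…,ω_m ∈ Ω, let g(ω₁,…,ω_m) be the largest size of a set J ⊂ {1,…,m} for which {ω_j : j ∈ J} is consistent. For a probability measure a on Ω, define

$$G(a)=\frac1m\,\mathbb E_a\,g(\omega_1,\dots,\omega_m),\qquad I(a)=\sum_{\omega}a(\omega)\log\frac{a(\omega)}{\pi(\omega)},$$

where the ω_j are independent with law a. We apply Lemma 1 to

$$E(a)=G(a)-\frac{I(a)}{20L}+\zeta\sum_\omega\log a(\omega),$$

with a small ζ > 0 chosen below. This function is smooth on Δ and tends to −∞ at the boundary. It is τ-invariant because X = −X.

*Step 1: the fixed points.* If τa = a, then conditionally on the indices of ω₁,…,ω_m, their signs are independent and uniform. Fix the indices and a set J of size 7m/8. The sign vectors on J that give a consistent set form a Boolean class of VC dimension at most v; note that two positions with the same index cannot be shattered. Let H be the binary entropy function. By the Sauer–Shelah lemma and a union bound over J,

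$$\mathbb P_a\{g\ge 7m/8\}\le\binom m{m/8}\sum_{l\le v}\binom ml\,2^{-7m/8}\le2^{(H(1/8)+H(1/32)-7/8)m}\le2^{-m/8}\le\frac1{16}.$$

Hence E(a) ≤ G(a) ≤ 7/8 + 1/128 < 0.9.

*Step 2: a map from X to a superlevel set.* Let χ: ℝ → [0,1] be continuous, equal to 0 on (−∞,θ] and to 1 on [1,∞). For x ∈ X, let a_x be the probability measure proportional to μ_i χ(sx_i). The normalizing sum is at least ε, so a_x depends continuously on x and a_x ≤ (2/ε)π. Its support is consistent, and a_{−x} = τa_x.

Put η = 1/(100m) and a′_x = (1−η)a_x + ηπ ∈ Δ. Then

$$G(a'_x)\ge(1-\eta)^m\ge0.99,\qquad I(a'_x)\le L.$$

Since a′_x ≥ ηπ, we can choose ζ so small that E(a′_x) ≥ 0.93 for all x ∈ X.

*Step 3: the Hessian.* Fix a ∈ Δ, and write tangent vectors as aφ with 𝔼_a φ = 0. We have

$$G(a+\xi a\varphi)=\frac1m\,\mathbb E_a\Big[g\prod_{j=1}^m\big(1+\xi\varphi(\omega_j)\big)\Big].$$

Since g is symmetric, the second derivative at ξ = 0 is (m−1)c(φ), where c(φ) = 𝔼_a[g φ(ω₁)φ(ω₂)]. The second derivative of I in the same direction is 𝔼_a φ², and the last term of E is concave.

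Suppose that the Hessian of E is positive semidefinite on a subspace of dimension k. Take a basis aφ₁,…,aφ_k of this subspace with the φ_l orthonormal in L₂(a). Then

$$c(\varphi_l)\ge\frac1{20L(m-1)}\qquad\text{for every }l.$$

The functions φ_l(ω_i)φ_l(ω_j), for l ≤ k and i < j, are orthonormal and have mean zero. Changing one argument of g changes its value by at most 1, so Var g ≤ m/4 by the Efron–Stein inequality ([3], Corollary 3.2). Bessel's inequality now gives

$$\binom m2\frac{k}{400L^2(m-1)^2}\le\binom m2\sum_{l=1}^kc(\varphi_l)^2\le\frac m4 .$$

Thus k ≤ 200(m−1)L².

By Lemma 1, with b = 0.9 and b′ = 0.93, the map x ↦ F(a′_x) is odd and takes values in a sphere of dimension at most 200(m−1)L². Consequently γ(X) ≤ 200(m−1)L² + 1 ≤ 200mL². ∎

**Corollary 1.** *Let X ⊂ ℝⁿ be compact and symmetric, with ‖x‖∞ ≥ 1 for all x ∈ X. If 1 ≤ v ≤ n is an integer and v(X,1) ≤ v, then γ(X) ≤ Cv log²(2n/v).*

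**Proof.** Choose 0 < θ < 1 with v(X,θ) ≤ v. Let X₁ be the compact set of points of X that have at least v coordinates of absolute value at least θ. Apply Theorem 3 to X₁/θ, with the uniform measure and ε = v/n. It gives an odd continuous map Φ on ℝⁿ, with at most Cv log²(2n/v) components, that does not vanish on X₁.

Let T(x)_i = sign(x_i)(|x_i|−θ)₊. If x ∈ X∖X₁, then T(x) is nonzero and has fewer than v nonzero coordinates. Let V be a v × n Vandermonde matrix with distinct nodes, so that any v of its columns are independent. The odd map (Φ, VT) has no zero on X. ∎

The upper bound in (4) follows by applying Corollary 1 to {x ∈ (2/t)K : ‖x‖∞ ≥ 1}. For the lower bounds we need a simple observation, which is used again in Section 5.

**Lemma 2.** *For all integers b, k ≥ 1 there is an odd continuous map from the sphere S^{k⌈b/2⌉−1} to (ℝᵏ)ᵇ such that, at every point, more than half of the b components have Euclidean norm at least 1.*

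**Proof.** Regard a point of the sphere as a nonzero polynomial of degree less than ⌈b/2⌉ with coefficients in ℝᵏ, and evaluate it at 1,…,b. More than half of the values are nonzero. By compactness, the (⌊b/2⌋+1)-st largest of their norms is bounded away from zero. Multiply the map by a large constant. ∎

Now let |σ| = v and P_σK ⊃ (t/2)B∞^σ. Choose x_ε ∈ K with P_σx_ε = tε/2 and x_{−ε} = −x_ε. The map

$$y\mapsto\sum_{\varepsilon\in\{-1,1\}^\sigma}x_\varepsilon\prod_{i\in\sigma}\frac{1+\varepsilon_iy_i}2$$

is odd, sends B∞^σ into K, and has projection ty/2 on σ. Its restriction to the boundary of the cube shows that γ(K,ℓ∞ⁿ,t) ≥ v.

Next, take the map of Lemma 2 with k = 1 and b = v, truncate its coordinates to [−1,1], and compose it with the map above. If μ is uniform on σ, every point of the resulting sphere has L_p(μ)-norm at least t/4. Hence γ(K,L_p(μ),t/2) ≥ v/2.

## 3 The L_p-genus of convex sets

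To prove (3) we apply Theorem 3 at every dyadic level. The resulting bounds are summable only if the VC dimension decays with the scale. For a convex set this can be arranged by passing to a coordinate section. We use two known results.

- (Vershynin [14], Theorem 1.1.) If B ⊂ ℝᴺ is convex and vol(B/6) ≥ 1, then some coordinate projection of B contains at least vol(B/6) cells of the integer lattice.
- (Rogers and Shephard [12].) If B ⊂ ℝᴺ is a convex body and Y is a subspace of dimension k, then $\mathrm{vol}(P_{Y^\perp}B)\,\mathrm{vol}(B\cap Y)\le\binom Nk\mathrm{vol}(B)$.

**Lemma 3.** *Let K ⊂ ℝⁿ be compact, convex and symmetric, and let v = VC(K,t). There is a set σ with |σ| ≤ 4v such that K′ = {x ∈ K : P_σx = 0} satisfies*

$$\mathrm{VC}(K',st)\le165\,v/s\qquad\text{for all }s\ge1 .$$

**Proof.** By scaling, assume that t = 1. Choose σ to maximize w(σ) = 12^{−|σ|} vol(P_σK), where w(∅) = 1.

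If σ is nonempty, then vol(P_σK/6) = 2^{|σ|}w(σ) ≥ 1. So for some ρ ⊂ σ the set P_ρK contains at least that many unit cells. It follows that |ρ| ≤ v and

$$2^{|\sigma|}w(\sigma)\le\mathrm{vol}(P_\rho K)\le12^vw(\sigma).$$

Hence |σ| ≤ 4v.

Suppose now that P_ρK′ contains a cube of side s ≥ 1, where |ρ| = k ≥ 1. Then ρ is disjoint from σ, and k ≤ v. The section of P_{σ∪ρ}K by ℝ^ρ is P_ρK′. By the Rogers–Shephard inequality and the choice of σ,

$$s^k\le\binom{|\sigma|+k}{k}\frac{\mathrm{vol}(P_{\sigma\cup\rho}K)}{\mathrm{vol}(P_\sigma K)}\le\Big(\frac{5ev}{k}\Big)^k12^k .$$

Therefore k ≤ 165v/s. ∎

**Proof of Theorem 1.** Only (3) remains. Assume that t = 2, and take σ and K′ from Lemma 3. For j ≥ 0, put

$$\varepsilon_j=\Big(\frac{\delta}{2\cdot4^j}\Big)^p,\qquad X_j=\big\{x\in K':\ \mu\{i:|x_i|\ge2^j\}\ge\varepsilon_j\big\}.$$

These sets are compact and symmetric, and only finitely many of them are nonempty. Every real y satisfies $|y|\le1+\sum_{j\ge0}2^j\mathbf 1_{\{|y|\ge2^j\}}$. So a point x ∈ K′ that lies in none of the X_j has

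$$\|x\|_{L_p(\mu)}<1+\sum_{j\ge0}2^j\varepsilon_j^{1/p}=1+\delta .$$

By Lemma 3, v(X_j,2ʲ) ≤ VC(K′,2^{j+1}) ≤ 165·2^{−j}v. Theorem 3 then gives

$$\sum_j\gamma(X_j)\le Cv\sum_{j\ge0}2^{-j}p^2(j+1)^2\log^2(2/\delta)\le Cp^2v\log^2(2/\delta).$$

Let Φ_j be an odd continuous map on ℝⁿ, with γ(X_j) components, that does not vanish on X_j. Every zero in K of the map (P_σ, Φ₀, Φ₁, …) has L_p(μ)-norm less than 1+δ. Since |σ| ≤ 4v, this proves (3). ∎

## 4 Fat-shattering dimension and spheres

Corollary 1 also applies to classes that are neither convex nor symmetric. Recall that fat_s(A), for A ⊂ ℝⁿ, is the largest size of a set σ with the following property: there are levels h_i such that for every ε ∈ {−1,1}^σ some x ∈ A satisfies ε_i(x_i−h_i) ≥ s for all i ∈ σ. For a function class, A is its restriction to a sample of size n.

**Theorem 4.** *Let A ⊂ B∞ⁿ, 0 < t ≤ 2 and 0 < δ < 1. Suppose that f: S^{k−1} → A is continuous and ‖f(u)−f(−u)‖∞ ≥ t for every u. Then, with s = (1−δ)t/2 and v = fat_s(A),*

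$$k\le Cv\log^2\Big(\frac{8n}{\delta tv}\Big).$$

**Proof.** For i ≤ n and h ∈ δtℤ ∩ [−1,1], put

$$r_{i,h}(u)=\big(\min\{f_i(u)-h,\ h-f_i(-u)\}\big)_+,\qquad\psi_{i,h}(u)=r_{i,h}(u)-r_{i,h}(-u).$$

At most one of the two terms of ψ_{i,h}(u) is nonzero. The map ψ is odd and has between n and 4n/(δt) components.

If f_i(u)−f_i(−u) ≥ t, some level h lies within δt/2 of the midpoint of these two values, and then ψ_{i,h}(u) ≥ s. Hence ‖ψ(u)‖∞ ≥ s for all u.

On the other hand, ±ψ_{i,h}(u) ≥ s implies ±(f_i(u)−h) ≥ s. So a set of pairs (i,h) that is shattered in the sense of Definition 1 has distinct indices i, and these indices are s-shattered by A. Thus v(ψ(S^{k−1}),s) ≤ v. Corollary 1 and the Borsuk–Ulam theorem finish the proof. ∎

**Remark.** Let 𝓗 ⊂ {−1,1,∗}ⁿ be a partial concept class of VC dimension v ≥ 1. Let X consist of the vectors x with ‖x‖∞ = 1 such that each of sign(x) and −sign(x) agrees with a member of 𝓗 on the support of x. After normalization, X is the antipodal part of the space of realizable distributions. Since v(X,1) ≤ v, Corollary 1 gives γ(X) ≤ Cv log²(2n/v). This is the bound for partial classes mentioned in the introduction.

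## 5 Lower bounds

We first construct a cover of a high-dimensional sphere by few open sets, in which no short chain joins antipodal points. It rests on a set system.

Call a subset of the grid {1,…,q} × {1,…,r} a *key* if it lies in one of the q rows and has at least r/2 elements.

**Lemma 4.** *Let R ≥ 2 and q^{R−1} ≤ r. One can assign to each key P a set W(P) ⊃ P of size at most 11Rr so that, for any keys P₁,…,P_l with 1 ≤ l ≤ R, one of them meets W(P₁) ∩ … ∩ W(P_l).*

**Proof.** For every set T of at most R rows and every j ∈ T, draw an infinite list ξ_{T,j} of uniform elements of row j, with all choices independent. If P is a key in row j ∈ T, let d_T(P) be the position of the first entry of ξ_{T,j} that belongs to P.

For a fixed key P in row j, there are at most q^{R−1} ≤ r sets T containing j. The variables d_T(P) are independent and geometric, with success probability at least 1/2. By Hoeffding's inequality,

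$$\mathbb P\Big\{\sum_{T\ni j}d_T(P)>10r\Big\}\le\mathbb P\{\mathrm{Bin}(10r,1/2)<r\}\le e^{-3r}.$$

There are at most q2ʳ ≤ 4ʳ keys, so we can fix lists for which all these sums are at most 10r.

Let W(P) consist of P and of the first d_T(P) entries of ξ_{T,j′}, for all T ∋ j and all j′ ∈ T. Then |W(P)| ≤ r + 10Rr.

Given P₁,…,P_l, let T be the set of their rows. Choose P_a with the smallest value of d_T, and let j be its row. The entry of ξ_{T,j} at position d_T(P_a) lies in P_a and in each of W(P₁),…,W(P_l). ∎

Given a cover, a *chain of length l* is a sequence u₀,…,u_l in which any two consecutive points lie in a common member of the cover.

**Lemma 5.** *For all integers R ≥ 2 and r ≥ 1 there are k ≥ r^{R/(R−1)}/4 and a cover 𝒰 of S^{k−1} by at most exp(C_R r) nonempty open sets, closed under U ↦ −U, such that no chain of length at most R joins two antipodal points. Here C_R depends only on R.*

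**Proof.** Let q = ⌊r^{1/(R−1)}⌋ and k = ⌈qr/2⌉. Lemma 2, followed by truncation, gives an odd continuous map x: S^{k−1} → [−1,1]^{q×r} such that more than half of the entries of each x(u) are ±1. So for every u there is a key on which all entries of x(u) are ±1.

Consider a key P and a vector y indexed by W(P), with entries in (2R)^{−1}ℤ ∩ [−1,1] and with |y_e| = 1 for e ∈ P. Set

$$U(P,y)=\{u:\ |x_e(u)-y_e|<1/(2R)\ \text{ for all }e\in W(P)\}.$$

The nonempty sets of this form are a symmetric open cover. There are at most 4ʳ(4R+1)^{11Rr} of them.

Let u₀,…,u_l be a chain with 1 ≤ l ≤ R, and let u_{a−1}, u_a ∈ U(P_a,yᵃ). By Lemma 4, some element e of some key P_a belongs to all of W(P₁),…,W(P_l). The entry x_e changes by less than 1/R at each step of the chain. Hence both x_e(u₀) and x_e(u_l) are within 1/(2R) + (R−1)/R < 1 of yᵃ_e = ±1. They are nonzero and have the same sign, so u_l ≠ −u₀. ∎

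The next lemma turns this cover into a convex set of bounded VC dimension.

**Lemma 6.** *For every λ ≥ 1 there are c_λ > 0, v_λ and α_λ > 1, with v₁ = 1 and α_λ = 2 for λ < 2, such that the following holds. For every n there are a compact symmetric convex set K ⊂ B∞ⁿ with VC(K,2/λ) ≤ v_λ, an integer k ≥ c_λ log^{α_λ}(2n), and an odd continuous map ψ: S^{k−1} → K with ‖ψ(u)‖∞ = 1 for all u.*

**Proof.** If λ < 2, let R = 2. Otherwise let J = ⌈4λ⌉ and R = 2^{J+1}. Put α_λ = R/(R−1).

If n < exp(C_R), the segment [−e₁,e₁] with k = 1 will do. Otherwise, take the cover 𝒰 of Lemma 5 for the largest r with exp(C_R r) ≤ n. We construct K in ℝ^𝒰 and set the remaining coordinates to zero. Let w_U(u) be the distance from u to the complement of U in the sphere.

*Case λ < 2.* Define

$$\psi_U(u)=\frac{w_U(u)-w_U(-u)}{\max_{V}w_V(u)},\qquad K=\operatorname{conv}\psi(S^{k-1}).$$

The map ψ is odd. Since U ∩ (−U) = ∅, the function ψ_U is positive exactly on U, and ‖ψ(u)‖∞ = 1.

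A set U cannot meet both V and −V, since that would give a chain of length 2 between antipodal points. So there are signs s_{UV}, with s_{UU} = 1, such that

$$s_{UV}\,\psi_U(u)\,\psi_V(u)\ge0\qquad\text{for all }u.\tag{5}$$

Suppose that P_σK ⊃ λ^{−1}B∞^σ and |σ| = m. For each ε ∈ {−1,1}^σ there is a u with ⟨ε,P_σψ(u)⟩ ≥ m/λ. Then ε_Uψ_U(u) > 0 for at least m/λ elements U of σ. When λ = 1, this and (5) force m ≤ 1.

In general, let U be one of these elements. By (5), ε agrees on all of them with the vector (ε_U s_{UV})_{V∈σ}. So every ε has inner product at least (2/λ−1)m with one of 2m fixed sign vectors. Hoeffding's inequality gives

$$1\le2m\exp\big(-(2/\lambda-1)^2m/2\big),$$

which bounds m in terms of λ.

*Case λ ≥ 2.* Let d(u,u′) be the length of a shortest chain from u to u′, capped at R+1. This is a metric, it is invariant under the antipodal map, and d(u,−u) = R+1. We use the familiar fact that on a logarithmic scale a metric behaves almost like an ultrametric. Put

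$$\kappa(a)=\frac1J\sum_{l=1}^J\mathbf 1_{\{a\le2^l\}}.$$

The function κ is nonincreasing, and |κ(a)−κ(a′)| ≤ 1/J whenever a ≤ a′ ≤ 2a.

Choose points u_U ∈ U with u_{−U} = −u_U, and define

$$f_U(u)=\kappa(d(u_U,u))-\kappa(d(-u_U,u)),\qquad K=\operatorname{conv}f(S^{k-1}),$$

$$\psi(u)=\frac{\sum_Vw_V(u)f(u_V)}{\sum_Vw_V(u)}.$$

The map f is odd and takes finitely many values, all in the unit cube. The map ψ is odd and continuous. If u ∈ U ∩ V, then d(u_U,u_V) ≤ 2 and d(−u_U,u_V) ≥ R−1 > 2ᴶ, so f_U(u_V) = 1. Therefore ψ_U = 1 on U.

Let |σ| = m and Z = {±u_U : U ∈ σ}. Given u, let z₀ be a point of Z nearest to u in the metric d. For every z ∈ Z, the numbers d(z,u) and max{d(z,z₀), d(z₀,u)} are within a factor 2 of each other. Hence

$$\big|\kappa(d(z,u))-\min\{\kappa(d(z,z_0)),\ \kappa(d(z_0,u))\}\big|\le1/J.$$

So P_σf(u) is within 2/J, in the supremum norm, of a vector in B∞^σ that depends only on z₀ and κ(d(z₀,u)). There are at most 2m(J+1) such vectors.

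If P_σK ⊃ λ^{−1}B∞^σ, every sign vector has inner product at least m/λ − 2m/J ≥ m/(2λ) with one of them. Thus 1 ≤ 2m(J+1)exp(−m/(8λ²)), and again m is bounded in terms of λ. ∎

**Proof of Theorem 2.** Let b = ⌊v/v_λ⌋. Take K₀, k and ψ from Lemma 6 in a dimension n₀ to be specified. The product K = K₀ᵇ satisfies VC(K,2/λ) ≤ bv_λ ≤ v.

Extend ψ to ℝᵏ by ψ(u) = min{1,|u|}ψ(u/|u|) and ψ(0) = 0. Apply it to each component of the map in Lemma 2. We obtain an odd continuous map S^{D−1} → K, where

$$D\ge kb/2\ge c_\lambda v\log^{\alpha_\lambda}(2n_0),$$

and every point of its image has at least b/2 coordinates equal to ±1.

For (a), take n₀ = ⌊n/v⌋ and add zero coordinates. Since 2⌊y⌋ ≥ √(2y) for y ≥ 1, we have log(2n₀) ≥ ½ log(2n/v).

For (b), use the same construction with λ′ = 1+λ/2 ∈ (λ,2) in place of λ, enlarging v_λ if necessary. Take n₀ =⌊(λ′/λ)ᵖ/2⌋, n = bn₀ and t = 2λ/λ′. If n₀ ≥ 1, then VC(K,t/λ) ≤ v, and every point of the sphere has L_p(μ)-norm at least (2n₀)^{−1/p} ≥ t/2. Also log(2n₀) ≥ (p/2)log(λ′/λ), so D ≥ c_λp²v.

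If n₀ = 0, then p is bounded in terms of λ. In this case the cube K = B∞ᵛ with t = 1 has genus at least v/2, as shown at the end of Section 2. ∎

## 6 Application: sections of the cube

Because (4) loses nothing in the scale, it has isometric consequences.

**Corollary 2.** *Let Y ⊂ ℝⁿ be a subspace of dimension D ≥ 1. There is a set σ with*

$$|\sigma|\ge\frac{cD}{\log^2(2n/D)}\qquad\text{and}\qquad P_\sigma(Y\cap B_\infty^n)=B_\infty^\sigma .$$

*Equivalently, if the unit ball of a D-dimensional normed space is conv(±y₁,…,±y_n), then at least cD/log²(2n/D) of the vectors y_i are isometrically equivalent to the unit vector basis of ℓ₁.*

**Proof.** Let K = Y ∩ B∞ⁿ and v = VC(K,2), so that 1 ≤ v ≤ D. The set {x ∈ K : ‖x‖∞ ≥ 1} is the unit sphere of Y, which has genus D. By (4),

$$D/v\le C\big(\log(2n/D)+\log(D/v)\big)^2,$$

and hence D/v ≤ C log²(2n/D). The only translate of [0,2]^σ inside B∞^σ is B∞^σ itself, which proves the first statement.

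For the second, let Y consist of the vectors (z(y_i))_{i≤n}, where z ranges over the dual space. Then K is the image of the dual unit ball, so

$$\Big\|\sum_{i\in\sigma}a_iy_i\Big\|=\max_{x\in K}\sum_{i\in\sigma}a_ix_i=\sum_{i\in\sigma}|a_i|.\qquad∎$$

The exponent 2 cannot be lowered here either. The symmetric polytopes of [1] have exp(O(√D log D)) vertices, and faces containing opposite vertices are disjoint. So no two of their vertices are isometrically equivalent to the basis of ℓ₁².

## References

1. K. Adiprasito, S. Avvakumov, R. Karasev, A subexponential size ℝPⁿ, Combinatorica 42 (2022).
2. S. Aiyer, Y. Mansour, S. Moran, H. Shao, T. Waknine, Scale-sensitive shattering: learnability and evaluability at optimal scale, arXiv:2605.13684.
3. S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
4. B. Chornomaz, S. Moran, T. Waknine, Spherical dimension, COLT 2025.
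5. R. DeVore, R. Howard, C. Micchelli, Optimal nonlinear approximation, Manuscripta Math. 63 (1989).
6. F. Frick, K. Hosseini, E. Myzelev, A. Narnapalli, A. Vasileuski, Superpolynomial lower bounds for vertex numbers of real projective space triangulations via a topological Figiel–Lindenstrauss–Milman theorem, preprint, 2026 (cited from memory).
7. M. Hirsch, *Differential Topology*, Springer, 1976.
8. S. Mendelson, R. Vershynin, Entropy, combinatorial dimensions and random averages, COLT 2002.
9. S. Mendelson, R. Vershynin, Entropy and the combinatorial dimension, Invent. Math. 152 (2003).
10. J. Milnor, *Morse Theory*, Princeton University Press, 1963.
11. C. Pabbaraju, Optimal unambiguous DNFs and Alon–Saks–Seymour, arXiv:2608.02533.
12. C. A. Rogers, G. C. Shephard, Convex bodies associated with a given convex body, J. London Math. Soc. 33 (1958).
13. M. Rudelson, R. Vershynin, Combinatorics of random processes and sections of convex bodies, Ann. of Math. 164 (2006).
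14. R. Vershynin, Integer cells in convex sets, Adv. Math. 197 (2005); arXiv:math/0403278.
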